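# ON SHARP ADAPTIVE NONPARAMETRIC REGRESSION FOR A REGULAR RESPONSE FAMILY AT EVERY SOBOLEV SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

A response $Y$ has conditional density $p(y|f(x))$, where the unknown function $f$ maps $[0,1]^d$ into a known compact convex subset of $\mathbb R^k$ with nonempty interior. The family $p(y|\theta)$ is known, identifiable and continuously differentiable in quadratic mean, with nonsingular Fisher information. We construct a single estimator that attains the exact constant of the minimax mean integrated squared error over periodic Sobolev ellipsoids of every order $\alpha>0$ and over analytic hyperrectangles. It uses neither the parameters of the class nor the design density, which may be any measurable density bounded away from zero and infinity. The matching lower bound allows every stopping time with mean at most $n$. When the predictors can be chosen, a two-stage design is asymptotically minimax over these classes among all sequential designs. This answers a question of Efromovich (1996).

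*Key words and phrases.* Pinsker constant, Fisher information, iterated scoring, oracle inequality, adaptation, sequential design.

## 1. Introduction

Consider pairs $(Y_l,X_l)$ in which $Y_l$, given $X_l=x$, has density $p(y|f(x))$. Additive, binary, Poisson and scale regression all have this form. We are interested in the minimax mean integrated squared error (MISE) for estimating $f$, including its constant.

The constant for Gaussian white noise is due to Pinsker (1980). Nussbaum (1985) and Golubev and Nussbaum (1990) obtained it for additive regression, and Golubev (1991) derived lower bounds from local asymptotic normality. Efromovich (1996), cited below as [E], treated the general model with scalar $x$ and $\theta$. His estimator makes one scoring step from a pilot estimator whose error is $o(n^{-1/4})$. Such a pilot does not exist for Sobolev smoothness $\alpha\le1/2$. The result also needs three derivatives of the log-likelihood, known parameters of the class, and a design density that is known or estimable with error $o(n^{-1/4})$. Adaptation, several dimensions and optimality among sequential designs are left open in Section 6 of [E].

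Other work settles parts of this problem for special models. For additive heteroscedastic regression, Efromovich and Pinsker (1996) and Galtchouk and Pergamenshchikov (2009) give sharp adaptive estimators, and Efromovich (2007, 2008) gives sharp results for sequential designs. Efromovich (2000) studies sharp adaptation in several dimensions. Brown, Cai and Zhou (2010) obtain adaptive rates in exponential families. For an unknown error law, Young, Shah and Samworth (2026) come within a constant factor of the pointwise minimax risk using only a consistent estimate of the score.

For general families, Grama and Nussbaum (1998, 2002) prove asymptotic equivalence to a Gaussian experiment. They assume an equidistant design and Hölder smoothness above $1/2$; outside exponential families they also assume higher moments of the score and a Hölder condition on the derivative of $\sqrt p$. Equivalence fails in general at lower smoothness [Efromovich and Samarov (1996), Brown and Zhang (1998)]. We know of no earlier exact constant for a general family in that range.

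In this paper the family is required only to be regular and identifiable on a compact convex parameter set. We prove an oracle inequality valid for every measurable $f$ with values in this set. It yields the exact constant, adaptively, for periodic Sobolev classes of every order $\alpha>0$, in every dimension and for vector parameters. We also find the best constant over all sequential designs, and the exact minimax risk over a whole ellipsoid, without localization.

The main device is to use the pilot only to select a bounded score function. The score is then kept fixed, and scoring is alternated with shrinkage. The resulting map is a contraction, so the nonlinearity of the model multiplies the risk by $1+o(1)$ instead of adding a bias term. Several ingredients are borrowed:

- The pilot and scoring scheme comes from [E].
- Blockwise shrinkage goes back to Efromovich and Pinsker (1984); we use the penalized Stein rule of Cavalier and Tsybakov (2001).
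- The lower bound follows the van Trees method of Gill and Levit (1995) and Belitser and Levit (1995).

Section 2 gives the lower bound and Section 3 the estimator. Section 4 treats the minimax risk without localization. Examples are in Section 5, design and remaining questions in Section 6, and all proofs in Section 7.

## 2. Lower bound

Let $\Theta\subset\mathbb R^k$ be open, and let $K\subset\Theta$ be compact and convex with nonempty interior. Let $p(y|\theta)$, $\theta\in\Theta$, be jointly measurable densities of laws $P_\theta$ with respect to a $\sigma$-finite measure $\mu$.

**C1.** The map $\theta\mapsto\sqrt{p(\cdot|\theta)}$ is continuously Fréchet differentiable from $\Theta$ into $L_2(\mu)$. The Fisher information matrix $I(\theta)$ is nonsingular on $K$.

**C2.** $P_\theta\ne P_{\theta'}$ for distinct $\theta,\theta'\in K$.

Condition C1 follows from conditions R1–R3 of [E]. Without C2, even constant functions cannot be estimated consistently.

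Let $\mathcal F$ be the set of Borel functions $f:[0,1]^d\to K$. Given $X_l$ and the past, $Y_l$ has law $P_{f(X_l)}$. We consider two sampling schemes.

- In the *random design*, each $X_l$ is drawn independently of the past from a measurable density $\pi(x)$ that is bounded away from $0$ and $\infty$.
- In the *controlled design*, the statistician chooses $X_l\in[0,1]^d$ by any rule based on the earlier observations.

In both schemes the decision to take observation $l$ may depend on the earlier ones, and randomization is allowed. Let $\tau$ be the number of observations taken. For $\mathcal C\subset\mathcal F$ put

$$
\mathcal R_n(\mathcal C)=\inf\sup_{f\in\mathcal C}E_f\|\hat f_\tau-f\|^2 ,
$$

where $\|\cdot\|$ is the norm of $L_2([0,1]^d;\mathbb R^k)$. The infimum is over all procedures with

$$
\sup_{f\in\mathcal C}E_f\tau\le n. \tag{2.1}
$$

This is weaker than the restriction $\sup E_f(\tau/n)^\beta\le1$, $\beta>1$, used in [E].

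Set $v(\theta)=\operatorname{tr}I^{-1}(\theta)$ and

$$
V(f)=\begin{cases}\displaystyle\int \frac{v(f(x))}{\pi(x)}\,dx&\text{in the random design},\\[3mm] \displaystyle\Big(\int\sqrt{v(f(x))}\,dx\Big)^2&\text{in the controlled design}.\end{cases} \tag{2.2}
$$

The second expression is the minimum of the first over $\pi$. It is attained at $\pi_f^*=\sqrt{v(f)}/\int\sqrt{v(f)}$. In both schemes $V$ is $L_2$-continuous on $\mathcal F$ and bounded away from $0$ and $\infty$.

We use the trigonometric basis indexed by $j\in\mathbb Z^d$. Thus $\varphi_0=1$ and, for lexicographically positive $j$, $\varphi_j=\sqrt2\cos(2\pi j\cdot x)$ and $\varphi_{-j}=\sqrt2\sin(2\pi j\cdot x)$. In the product $2\pi$, the letter $\pi$ always denotes the number. Note that

$$
\varphi_j^2+\varphi_{-j}^2=2. \tag{2.3}
$$

Write $\theta_j(f)=\int f\varphi_j\in\mathbb R^k$, let $|\cdot|$ be the Euclidean norm, and for real $\alpha>0$ put

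$$
\|f\|_{\mathcal E}^2=\sum_j\big(1+(2\pi|j|)^{2\alpha}\big)|\theta_j(f)|^2,\qquad \|f\|_H=\sup_j e^{\alpha|j|}|\theta_j(f)| .
$$

The ellipsoid and the analytic hyperrectangle are

$$
\mathcal E(\alpha,Q)=\{f\in\mathcal F:\|f\|_{\mathcal E}^2\le Q\},\qquad H(\alpha,Q)=\{f\in\mathcal F:\|f\|_H\le Q\}.
$$

The localized class $\mathcal E(f_0,\rho,\alpha,Q)$ consists of the $f\in\mathcal F$ with $\|f-f_0\|\le\rho$ and $\|f-f_0\|_{\mathcal E}^2\le Q$. The class $H(f_0,\rho,\alpha,Q)$ is defined in the same way with $\|f-f_0\|_H\le Q$.

Let $\omega_d$ be the volume of the unit ball of $\mathbb R^d$. The risks will be compared with

$$
M_n^{\mathcal E}(Q,V)=\Big(\frac{(2\alpha+d)Q}{d}\Big)^{\frac d{2\alpha+d}}\Big(\frac{\omega_d\,\alpha\,V}{(2\pi)^d(\alpha+d)\,n}\Big)^{\frac{2\alpha}{2\alpha+d}},\qquad M_n^H(V)=\frac{\omega_dV}{n}\Big(\frac{\ln n}{2\alpha}\Big)^d .
$$

For $d=k=1$ and the random design these are the quantities in Theorem 2.1 of [E].

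**Theorem 2.1.** *Assume C1 and consider either sampling scheme. Let $\alpha,Q,\rho>0$ and $f_0\in\mathcal F$. If $\|f_0\|_{\mathcal E}<\infty$, then*

$$
\liminf_{n\to\infty}\frac{\mathcal R_n(\mathcal E(f_0,\rho,\alpha,Q))}{M_n^{\mathcal E}(Q,V(f_0))}\ge1 . \tag{2.4}
$$

*If $\|f_0\|_H<\infty$, then*

$$
\liminf_{n\to\infty}\frac{\mathcal R_n(H(f_0,\rho,\alpha,Q))}{M_n^{H}(V(f_0))}\ge1 . \tag{2.5}
$$

## 3. Method of sharp-optimal estimation

Fix $0<\varepsilon\le1/20$. The following lemma supplies the functions from which the estimator is built.

**Lemma 3.1.** *Assume C1 and C2. There is $\delta>0$ such that the following holds with $K_\vartheta=\{\theta\in K:|\theta-\vartheta|\le\delta\}$.*

*(a) For each $\vartheta\in K$ there is a function $\psi_\vartheta$, taken from a finite list of bounded measurable $\mathbb R^k$-valued functions, such that $R_\vartheta(\theta)=E_\theta\psi_\vartheta(Y)-\theta$ is $\varepsilon$-Lipschitz on $K_\vartheta$. For $\theta\in K_\vartheta$, both $\operatorname{tr}\operatorname{Cov}_\theta\psi_\vartheta(Y)$ and $v(\theta)$ lie between $(1-\varepsilon)v(\vartheta)$ and $(1+\varepsilon)v(\vartheta)$.*

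*(b) There are a bounded vector statistic $\Gamma(Y)$, a number $\gamma>0$ and a finite set $K_0\subset K$ with the following properties. The mean $m(\theta)=E_\theta\Gamma(Y)$ is Lipschitz on $K$. If $\theta,\theta'\in K$ and $|\theta-\theta'|\ge\delta$, then $|m(\theta)-m(\theta')|\ge3\gamma$. Every point of $m(K)$ is at distance less than $\gamma$ from $m(K_0)$.*

Let $\Pi_\vartheta$ be the Euclidean projection onto $K_\vartheta$ and put

$$
b_\vartheta(\theta)=\theta+R_\vartheta(\Pi_\vartheta\theta),\qquad\theta\in\mathbb R^k .
$$

This function equals $E_\theta\psi_\vartheta(Y)$ on $K_\vartheta$. On all of $\mathbb R^k$ it differs from the identity by an $\varepsilon$-Lipschitz map.

The estimator uses exactly $n$ observations. For large $n$ set

$$
r=\lceil n/\ln n\rceil,\qquad h^{-1}=\lfloor(n/\ln^3n)^{1/d}\rfloor,\qquad J=(h\ln n)^{-1},
$$

and partition $[0,1]^d$ into cubes $\Delta$ of side $h$, called cells.

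*Pilot.* Use the first $r$ observations. In the controlled design, draw their predictors uniformly. Let $\bar\Gamma_\Delta$ be the average of $\Gamma(Y_l)$ over the observations in $\Delta$. On $\Delta$, define $\tilde f$ as a minimizer of $|\bar\Gamma_\Delta-m(\vartheta)|$ over $\vartheta\in K_0$. On an empty cell use a fixed point of $K_0$.

*Second stage.* In the controlled design, draw the remaining $n-r$ predictors independently from $\pi^*_{\tilde f}$. Let $n_\Delta$ be the number of second-stage predictors in $\Delta$. If some $n_\Delta$ is zero, the estimator is a fixed point of $K$. Otherwise, for $l>r$ with $X_l\in\Delta$, put

$$
a_l=h^d/n_\Delta,\qquad\vartheta_l=\tilde f(X_l),\qquad t=\sum_{l>r}a_l^2\,v(\vartheta_l).
$$

*Scoring.* Let $\mathcal L_J$ be the space of $\mathbb R^k$-valued trigonometric polynomials with frequencies $|j|\le J$. For $g\in\mathcal L_J$ define

$$
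\Psi(g)=g+\sum_{|j|\le J}\varphi_j\sum_{l>r}a_l\varphi_j(X_l)\big[\psi_{\vartheta_l}(Y_l)-b_{\vartheta_l}(g(X_l))\big]. \tag{3.1}
$$

*Shrinkage.* Divide $\{|j|\le J\}$ into blocks $B$. These are $\{0\}$ and its nonempty intersections with the shells $(1+\varepsilon)^i\le|j|<(1+\varepsilon)^{i+1}$, $i\ge0$. With $g_B=\sum_{j\in B}\theta_j(g)\varphi_j$, define

$$
\mathcal S(g)=\sum_B\Big(1-\frac{\lambda_B}{\|g_B\|^2}\Big)_+g_B,\qquad\lambda_B=(1+6\varepsilon)|B|\,t. \tag{3.2}
$$

*Iteration.* Start from $g_0=0$ and put $g_{i+1}=\mathcal S(\Psi(g_i))$. The estimator $\hat f_{n,\varepsilon}$ is the pointwise projection of $g_{\lceil\ln n\rceil}$ onto $K$.

We compare it with the best monotone linear filter for efficient observations of the coefficients,

$$
\mathcal O_n(f)=\inf_w\sum_j\Big[(1-w(|j|))^2|\theta_j(f)|^2+\frac{V(f)}n\,w^2(|j|)\Big].
$$

The infimum is over nonincreasing functions $w:[0,\infty)\to[0,1]$.

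**Theorem 3.1.** *Assume C1 and C2, and let $0<\varepsilon\le1/20$. Consider the controlled design, or any random design with $\varepsilon\le\pi\le1/\varepsilon$. For all $n\ge n_\varepsilon$ and all $f\in\mathcal F$,*

$$
E_f\|\hat f_{n,\varepsilon}-f\|^2\le(1+C_d\sqrt\varepsilon)\,\mathcal O_n(f)+C_\varepsilon\Big(\frac1n+\sum_{|j|>J}|\theta_j(f)|^2\Big). \tag{3.3}
$$

*Here $C_d$ depends only on $d$. The constants $C_\varepsilon$ and $n_\varepsilon$ depend only on $\varepsilon$, $d$, $K$ and the family.*

Let $\varepsilon_n$ be the smallest $\varepsilon\in\{1/20,1/21,\dots,1/n\}$ with $n_\varepsilon\le n$ and $C_\varepsilon\le\ln\ln n$, or $1/20$ if there is none. Then $\varepsilon_n\to0$. Put $\hat f_n=\hat f_{n,\varepsilon_n}$. This estimator does not depend on $\alpha$, $Q$, $f_0$, $\pi$ or the type of the class.

**Theorem 3.2.** *Assume C1 and C2 and consider either sampling scheme. For all $\alpha,Q>0$,*

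$$
\sup_{f\in\mathcal E(\alpha,Q)}\frac{E_f\|\hat f_n-f\|^2}{M_n^{\mathcal E}(Q,V(f))}\le1+o(1),\qquad\sup_{f\in H(\alpha,Q)}\frac{E_f\|\hat f_n-f\|^2}{M_n^{H}(V(f))}\le1+o(1). \tag{3.4}
$$

*Moreover, $\hat f_n$ attains the bounds of Theorem 2.1. If $f_0\in\mathcal F$ and $\|f_0\|_{\mathcal E}<\infty$, then*

$$
\lim_{\rho\to0}\limsup_{n\to\infty}\sup_{f\in\mathcal E(f_0,\rho,\alpha,Q)}\frac{E_f\|\hat f_n-f\|^2}{M_n^{\mathcal E}(Q,V(f_0))}=1 . \tag{3.5}
$$

*If $\|f_0\|_H<\infty$, the same holds for $H(f_0,\rho,\alpha,Q)$ with $M_n^H(V(f_0))$.*

**Remark 3.1.** The pilot is deliberately undersmoothed and need not converge at any prescribed rate. It only has to be within $\delta$ of $f$ outside a small set. For $\alpha\le d/2$ the function $f$ may be discontinuous, and this set cannot be avoided. Its expected measure is bounded by the last term of (3.3), which is negligible because $J$ is $n^{1/d}$ up to logarithmic factors.

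## 4. Minimax risk without localization

Over a whole ellipsoid there is a trade-off. A least favorable function spends part of the budget $Q$ on reaching a region where $V$ is large. Only the rest is available for high frequencies.

**Theorem 4.1.** *Assume C1 and C2, consider either sampling scheme, and let $\alpha,Q>0$. If some interior point $\theta^*$ of $K$ has $|\theta^*|^2<Q$, then*

$$
\mathcal R_n(\mathcal E(\alpha,Q))=(1+o(1))\sup_{f\in\mathcal E(\alpha,Q)}M_n^{\mathcal E}\big(Q-\|f\|_{\mathcal E}^2,\,V(f)\big). \tag{4.1}
$$

*If some interior point has $|\theta^*|<Q$, then*

$$
\mathcal R_n(H(\alpha,Q))=(1+o(1))\sup_{f\in H(\alpha,Q)}M_n^H(V(f)). \tag{4.2}
$$

*In both cases the maximal risk of $\hat f_n$ over the class has the same asymptotics.*

## 5. Examples

*Case 1 (Location family).* Let $p(y|\theta)=p(y-\theta)$, where $p$ is absolutely continuous and $I_0=\int p'^2/p<\infty$. Then C1 and C2 hold and $v=1/I_0$. No moments are needed. The Laplace density is covered, although it violates conditions R3 and R5 of [E].

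*Case 2 (Logistic regression).* Let $P_\theta(Y=1)=e^\theta/(1+e^\theta)$. Then $v(\theta)=4\cosh^2(\theta/2)$, and the optimal design density is proportional to $\cosh(f/2)$. For $d=1$, the ellipsoids with $\alpha<1/2$ contain log-odds functions with jumps.

*Case 3 (Location and scale).* Let $Y$ be normal with mean $f_1(x)$ and standard deviation $f_2(x)$, with $K$ contained in the upper half-plane. For joint estimation of $f=(f_1,f_2)$ we have $v(f)=3f_2^2/2$. Hence $V(f)=\frac32(\int f_2)^2$ in the controlled design.

*Case 4 (Poisson regression).* Let $Y$ be Poisson with mean $\theta\in K\subset(0,\infty)$, so that $v(\theta)=\theta$. In the uniform random design and in the controlled design, $V(f)\le\theta_0(f)$ and $\|f\|_{\mathcal E}\ge\theta_0(f)$, with equality for constant $f$. Suppose that $c=\sqrt{Q\alpha/(\alpha+d)}$ is interior to $K$. Maximizing over constants in (4.1) gives, in both designs,

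$$
\mathcal R_n(\mathcal E(\alpha,Q))\sim M_n^{\mathcal E}\big(Qd/(\alpha+d),\,c\big).
$$

## 6. Extensions

*Design of experiments.* Section 6 of [E] asks whether the design with density proportional to $I^{-1/2}(f(x))$ remains optimal when each predictor may depend on all earlier observations. Under C1 and C2 the answer is yes, in the local asymptotic minimax sense and for both kinds of classes. By Theorem 2.1, no sequential rule for choosing predictors and stopping improves on the constant given by $\pi^*_{f_0}$. By Theorem 3.2, two stages attain this constant without knowledge of $f_0$.

*Remaining questions.* The family $p(y|\theta)$ is known throughout, and the classes are periodic. Design densities that approach zero are not covered. We give no rate for the $o(1)$ terms, since the sequence $\varepsilon_n$ depends on the modulus of continuity in C1.

## 7. Proofs

Under C1 the score $l'(y|\theta)$ has mean zero and covariance $I(\theta)$, and $I$ is continuous. The map $\theta\mapsto p(\cdot|\theta)$ is continuously differentiable into $L_1(\mu)$ with derivative $l'p$; see Bickel, Klaassen, Ritov and Wellner (1993), Section 2.1. Hence, for bounded $\psi$, the map $\theta\mapsto E_\theta\psi$ is continuously differentiable with Jacobian $E_\theta\{\psi\,l'^{\,T}\}$. Fejér means and de la Vallée Poussin means below are taken with product kernels; see Zygmund (1959) for these and for Bernstein's inequality.

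Define $N=N_n(Q,V)$ by

$$
N^{2\alpha+d}=\frac{nQ(\alpha+d)(2\alpha+d)}{V\omega_d(2\pi)^{2\alpha}d\alpha},
$$

and let $w_j=(1-(|j|/N)^\alpha)_+$ be Pinsker's weights. Replacing sums by integrals gives

$$
\frac Vn\sum_{j\ne0}(2\pi|j|)^{2\alpha}\frac{w_j}{1-w_j}\to Q,\qquad\frac Vn\sum_jw_j\sim\frac Vn\sum_jw_j^2+\frac Q{(2\pi N)^{2\alpha}}\sim M_n^{\mathcal E}(Q,V). \tag{7.1}
$$

All our lower bounds follow from one lemma.

**Lemma 7.1.** *Assume C1 and consider either sampling scheme. Let $f_1$ be continuous and periodic with values in the interior of $K$, and let $\kappa,L_0,Q>0$. Let $\mathcal T$ be the set of trigonometric polynomials $g$ such that $f_1+g\in\mathcal F$, $\sup|g|\le\kappa$, $\theta_j(g)=0$ for $|j|\le L_0$, and $\|g\|_{\mathcal E}^2\le Q$. Then*

$$
\mathcal R_n(f_1+\mathcal T)\ge(1+o(1))M_n^{\mathcal E}(Q,V(f_1)).
$$

*If the last condition on $g$ is replaced by $\|g\|_H\le Q$, the bound holds with $M_n^H(V(f_1))$.*

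**Proof.** Projecting onto $K$ does not increase the loss, so we may assume that the estimator takes values in $K$. We may also assume $\tau\le n^3$. Indeed, by (2.1) and Markov's inequality, stopping at time $n^3$ and then reporting a constant changes the risk by $O(n^{-2})$. Fix $\eta\in(0,1/4)$. Constants $C$ in this proof do not depend on $n$.

*Step 1: a matrix multiplier.* Let $\pi_1=\pi$ in the random design and $\pi_1=\pi^*_{f_1}$ in the controlled design. Put $A_1=(\pi_1I(f_1))^{-1}$. Then

$$
\int\operatorname{tr}A_1=V(f_1),\qquad\operatorname{tr}(A_1I(f_1)A_1)=v(f_1)/\pi_1^2 .
$$

In the random design the last function has $\pi$-mean $V(f_1)$. In the controlled design it equals $V(f_1)$ at every $x$.

Let $G$ be a Fejér mean of $A_1^{1/2}$. It is a symmetric positive definite matrix function with frequencies $|j|\le L$, say. Put $A=G^2$ and $\bar V=\int\operatorname{tr}A$. The Fejér means are uniformly bounded and converge in $L_2$. In the controlled design they converge uniformly, since $A_1$ is then continuous and periodic.

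We may therefore choose $G$, and then decrease $\kappa$, so that $|\bar V/V(f_1)-1|\le\eta$ and

$$
E_f\sum_{l\le\tau}\operatorname{tr}(AI(f)A)(X_l)\le(1+\eta)\bar Vn\qquad\text{for all }f\in f_1+\mathcal T. \tag{7.2}
$$

In the random design this follows from Wald's identity and (2.1). In the controlled design each summand is at most $(1+\eta)\bar V$, whatever the choice of $X_l$. We also take $\kappa$ smaller than the distance from the range of $f_1$ to the boundary of $K$.

*Step 2: the prior.* For the ellipsoid put

$$
N=N_n((1-\eta)^3Q,\bar V),\qquad w_j=1-(|j|/N)^\alpha,\qquad s_j^2=\frac{w_j}{n(1-w_j)} .
$$

For the hyperrectangle put $N=\ln n/(2\alpha)$, $w_j=1$ and $s_j^2=\ln n/n$. Let

$$
\mathcal J=\{j:\eta N\le|j|\le(1-\eta)N\},\qquad\mathcal J'=\{j:\eta N-L\le|j|\le(1-\eta)N+L\}.
$$

The parameter is $u=\sum_{j\in\mathcal J'}u_j\varphi_j$ with $u_j\in\mathbb R^k$, and $f_u=f_1+Gu$. Let $\nu$ be the density under which the $u_j$ are independent $N(0,s_j^2\,\mathrm{Id})$ vectors.

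Define a norm $\Phi(u)$ as the larger of $\sup|Gu|/\kappa$ and $\|Gu\|_{\mathcal E}/\sqrt Q$. For the hyperrectangle replace the second quantity by $\|Gu\|_H/Q$. For large $n$, $\Phi(u)\le1$ implies $Gu\in\mathcal T$. We claim that

$$
\nu\{\Phi(u)>1-\eta\}\to0. \tag{7.3}
$$

Each coordinate of $u(x)$ is Gaussian with variance at most $CN^d\ln n/n$. By Bernstein's inequality, $\sup|u|$ is at most twice the maximum over a grid of $CN^d$ points. Hence $E\sup|Gu|\le C(N^d\ln^2n/n)^{1/2}\to0$.

Multiplication by $G$ changes the length of a frequency by at most $L$. For the hyperrectangle this gives

$$
\|Gu\|_H\le Cn^{(1-\eta)/2}\|u\|, \tag{7.4}
$$

and the right-hand side tends to zero in probability. For the ellipsoid it gives

$$
\|Gu\|_{\mathcal E}\le CN^\alpha\|u\|,\qquad N^\alpha=o(\sqrt n), \tag{7.5}
$$

and also, by (2.3) and (7.1),

$$
E\|Gu\|_{\mathcal E}^2=(1+o(1))\,\bar V\sum_{j\in\mathcal J'}(2\pi|j|)^{2\alpha}s_j^2\le(1+o(1))(1-\eta)^3Q .
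$$

By (7.5), $\|Gu\|_{\mathcal E}^2$ is a quadratic form in standard normal variables whose largest eigenvalue is $O(N^{2\alpha}/n)=o(1)$. Its variance is at most twice this eigenvalue times its mean, and so tends to zero. This proves (7.3).

Put $\chi=\min\{1,(1-\Phi)_+/\eta\}$ and take the prior density $q=\chi^2\nu/Z$, where $Z=\int\chi^2\nu\to1$. It is Lipschitz and supported on $\{\Phi\le1\}$.

Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$. For $j\in\mathcal J$ and $i\le k$, the function $u^{ji}=G\varphi_je_i$ belongs to the parameter space. Let $\partial_{ji}$ denote the derivative in this direction. We have $|\partial_{ji}\chi|\le\Phi(u^{ji})/\eta$ almost everywhere, and $\Phi(u^{ji})=o(\sqrt n)$ uniformly by (7.4) and (7.5). Minkowski's inequality gives

$$
\Big(\int(\partial_{ji}\ln q)^2q\Big)^{1/2}\le Z^{-1/2}\Big[\Big(\sum_{j'\in\mathcal J'}\frac{|\theta_{j'}(u^{ji})|^2}{s_{j'}^2}\Big)^{1/2}+\frac{2\Phi(u^{ji})}\eta\Big].
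$$

Only indices with $\big||j'|-|j|\big|\le L$ contribute to the sum. For these, $s_{j'}^{-2}=n[(1-w_j)/w_j+o(1)]$ uniformly, and $w_j$ is bounded away from zero on $\mathcal J$. Therefore, by (2.3),

$$
\sum_{j,i}w_j^2\int(\partial_{ji}\ln q)^2q\le\bar Vn\sum_{j\in\mathcal J}\big[w_j(1-w_j)+o(1)w_j\big]. \tag{7.6}
$$

*Step 3: the information inequality.* Since $\partial_{ji}f_u=A\varphi_je_i$, the score of the experiment in this direction is

$$
S_{ji}=\sum_{l\le\tau}\varphi_j(X_l)\,l'(Y_l|f_u(X_l))^TA(X_l)e_i .
$$

For a bounded statistic $\hat c$, the function $E_u\hat c$ is continuously differentiable and $\partial_{ji}E_u\hat c=E_u\{\hat cS_{ji}\}$. To see this, note that the law of the data is a composition of finitely many kernels. The design and stopping kernels do not involve $u$. The response kernels $p(\cdot|f_u(x))$ are continuously differentiable in $L_1(\mu)$, uniformly in $x$. Changing $u$ in one kernel at a time gives the formula.

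The terms of $S_{ji}$ are martingale differences, because $X_l$ and the event $\{l\le\tau\}$ are determined before $Y_l$ is observed. Thus $E_uS_{ji}=0$, and (2.3) and (7.2) give

$$
\sum_{j,i}w_j^2E_uS_{ji}^2=\Big(\sum_{j\in\mathcal J}w_j^2\Big)E_u\sum_{l\le\tau}\operatorname{tr}(AI(f_u)A)(X_l)\le(1+\eta)\bar Vn\sum_{j\in\mathcal J}w_j^2 . \tag{7.7}
$$

Put $W_{ji}=S_{ji}+\partial_{ji}\ln q$, and let $E$ include integration over the prior. The two terms of $W_{ji}$ are uncorrelated. Integration by parts in $u$ yields

$$
E\big\{\langle\hat f_\tau-f_u,\varphi_je_i\rangle W_{ji}\big\}=\langle A\varphi_je_i,\varphi_je_i\rangle .
$$

Multiply by $w_j$ and sum. The right-hand side becomes $\bar V\sum_{\mathcal J}w_j$. The Cauchy–Schwarz and Bessel inequalities, with (7.6) and (7.7), now give

$$
E\|\hat f_\tau-f_u\|^2\ge\frac{(\bar V\sum_{\mathcal J}w_j)^2}{\sum_{j,i}w_j^2EW_{ji}^2}\ge\frac{\bar V\sum_{\mathcal J}w_j}{(1+\eta+o(1))\,n}.
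$$

Let $n\to\infty$ and then $\eta\to0$. The assertion follows from (7.1) for the ellipsoid, and from $|\mathcal J|\sim\omega_dN^d((1-\eta)^d-\eta^d)$ for the hyperrectangle. □

**Proof of Theorem 2.1.** Let $\theta^*$ be an interior point of $K$ and put

$$
f_1=(1-\eta)\bar f_0+\eta\theta^*. \tag{7.8}
$$

For the ellipsoid, $\bar f_0$ is a Fejér mean of $f_0$. For the hyperrectangle, it is the continuous version of $f_0$. By convexity, $f_1$ takes values in the interior of $K$. It can be made arbitrarily close to $f_0$, both in $L_2$ and in the norm of the class.

Given $Q'<Q$, take $f_1$ close enough to $f_0$ and $\kappa<\rho/2$. Then the set $f_1+\mathcal T$ of Lemma 7.1, with $Q'$ in place of $Q$, lies in the localized class. Apply the lemma, and then let $f_1\to f_0$ and $Q'\to Q$. □

**Proof of Lemma 3.1.** (a) For $\theta_0\in K$ consider

$$
\psi(y)=I^{-1}(\theta_0)\,l'(y|\theta_0)\,1\{|l'(y|\theta_0)|\le M\}.
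$$

As $M\to\infty$, the Jacobian of $E_\theta\psi$ at $\theta_0$ tends to the identity, and $\operatorname{tr}\operatorname{Cov}_{\theta_0}\psi\to v(\theta_0)$. Fix a large $M$. By continuity there is an open ball around $\theta_0$ on which the Jacobian is within $\varepsilon$ of the identity in operator norm. We may also require that $\operatorname{tr}\operatorname{Cov}_\theta\psi$ and $v(\theta)$ lie within a factor $1\pm\varepsilon/3$ of $v(\theta_0)$ on this ball.

Finitely many such balls cover $K$. For small $\delta$, every $K_\vartheta$ lies in one of them. Take for $\psi_\vartheta$ the corresponding function.

(b) By C2, each pair in the compact set $\{(\theta,\theta')\in K^2:|\theta-\theta'|\ge\delta\}$ assigns different probabilities to some event. The same event works in a neighborhood of the pair. Take a finite subcover, and let $\Gamma$ be the vector of indicators of the corresponding events. Compactness gives $\gamma$ and $K_0$. The function $m$ is continuously differentiable, and hence Lipschitz on $K$. □

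The next lemma is a deterministic bound for one block.

**Lemma 7.2.** *On a Euclidean space let $\mathcal S_\lambda(z)=(1-\lambda/|z|^2)_+z$, $\lambda>0$. This map is $2$-Lipschitz, and $|\mathcal S_\lambda(z)-z|\le\sqrt\lambda$. Suppose that $\varepsilon\le1/20$ and*

$$
(1-8\varepsilon)\lambda\le|\zeta|^2\le(1-3\varepsilon)\lambda,\qquad|\langle\theta,\zeta\rangle|\le\varepsilon|\theta|\sqrt\lambda . \tag{7.9}
$$

*Then, with an absolute constant $C_0$,*

$$
|\mathcal S_\lambda(\theta+\zeta)-\theta|^2\le(1+C_0\sqrt\varepsilon)\frac{|\theta|^2\lambda}{|\theta|^2+\lambda}.
$$

**Proof.** The map $z-\mathcal S_\lambda(z)$ is the identity inside the ball of radius $\sqrt\lambda$ and the inversion in its boundary outside. It is therefore $1$-Lipschitz and bounded by $\sqrt\lambda$. This gives the first two claims.

Write $s=|\theta|^2$, $z=\theta+\zeta$ and $\varrho=s\lambda/(s+\lambda)$. If $s\le\varepsilon\lambda$, then (7.9) gives $|z|^2\le\lambda$. So $\mathcal S_\lambda(z)=0$, and the loss is $s\le(1+\varepsilon)\varrho$.

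Suppose that $s>\varepsilon\lambda$. By (7.9), $\big||z|^2-(s+\lambda)\big|\le9\varepsilon(s+\lambda)$, and in particular $|z|^2\ge(s+\lambda)/2$. With $\omega=s/(s+\lambda)$ we obtain

$$
|\mathcal S_\lambda(z)-\omega z|^2\le\frac{81\varepsilon^2\lambda^2}{|z|^2}\le162\,\varepsilon\varrho ,
$$

$$
|\omega z-\theta|^2\le\omega^2\lambda+(1-\omega)^2s+2\varepsilon\omega(1-\omega)\sqrt{s\lambda}\le(1+\varepsilon)\varrho .
$$

The triangle inequality completes the proof. □

We shall also use the following form of the concentration inequality of Talagrand (1995), a consequence of his Theorem 4.1.1. Let $\xi_l$ be independent random vectors with $|\xi_l|\le M$. Let $F\ge0$ be a convex function of $(\xi_l)$ that is $\Lambda$-Lipschitz for the Euclidean norm. Then

$$
P\{|F-\operatorname{med}F|\ge x\}\le4\exp\big(-x^2/(16\Lambda^2M^2)\big). \tag{7.10}
$$

Integrating this bound shows that $|\operatorname{med}F-(EF^2)^{1/2}|$ is at most an absolute constant times $\Lambda M$.

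**Proof of Theorem 3.1.** In this proof, the positive constants $c$ and $C$, and the meaning of "large $n$", depend only on $\varepsilon$, $d$, $K$ and the family. Let $f_J$ be the projection of $f$ onto $\mathcal L_J$, and put $T=\|f-f_J\|^2$.

*Step 1: the pilot.* Let $D=\{x:|\tilde f(x)-f(x)|>\delta\}$, and let $|D|$ be its Lebesgue measure. We show that

$$
E_f|D|\le C(T+1/n). \tag{7.11}
$$

Let $\bar m_\Delta$ be the conditional mean of $\Gamma(Y)$ given $X\in\Delta$ in the first stage. Let $r_\Delta$ be the number of first-stage predictors in $\Delta$.

Suppose that $x\in\Delta$, $r_\Delta>0$ and $|\bar\Gamma_\Delta-m(f(x))|\le\gamma$. By Lemma 3.1(b), $|\bar\Gamma_\Delta-m(\tilde f(x))|<2\gamma$. Hence $|m(\tilde f(x))-m(f(x))|<3\gamma$ and $x\notin D$. So $x\in D\cap\Delta$ implies one of two alternatives:

- (i) $r_\Delta=0$ or $|\bar\Gamma_\Delta-\bar m_\Delta|>\gamma/2$;
- (ii) $|\bar m_\Delta-m(f(x))|>\gamma/2$.

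Apply Hoeffding's inequality given $r_\Delta$. Since $rh^d\ge\ln^2n$, the probability of (i) is at most $CEe^{-cr_\Delta}\le C/n$.

The function $m$ is Lipschitz and the design density lies between $\varepsilon$ and $1/\varepsilon$. So (ii) implies $h^{-d}\int_\Delta|f(x')-f(x)|\,dx'\ge c$.

Let $\bar f$ be the de la Vallée Poussin mean of $f$ of order $\lceil J\rceil$. It is bounded by $C$ and has degree at most $2\lceil J\rceil$ in each variable. Its Fourier multipliers lie in $[0,1]$ and equal $1$ for $|j|\le J$, so $\|f-\bar f\|^2\le T$. By Bernstein's inequality, its oscillation on a cell is at most $CJh\to0$. For large $n$, (ii) therefore implies

$$
|f(x)-\bar f(x)|+h^{-d}\int_\Delta|f-\bar f|\ge c/2 .
$$

As a function of $x$, the left-hand side has $L_2$ norm at most $2\sqrt T$. By Chebyshev's inequality, (ii) holds on a set of measure at most $CT$. This proves (7.11).

*Step 2: the second-stage design.* Given the first stage, the remaining predictors are independent with a density $\pi_2$ satisfying $c\le\pi_2\le C$. Let $\Omega$ be the event that $n_\Delta\ge(1-\varepsilon)n\int_\Delta\pi_2$ for all cells.

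Since $r/n\to0$ and $nh^d\ge\ln^3n$, Chernoff's bound gives $P(\Omega^c)\le1/n$ for large $n$. The loss is bounded, so $\Omega^c$ contributes at most $C/n$ to the risk. From now on we work on $\Omega$.

There $a_l\le C/n$ and $\sum a_l=1$. Hence

$$
c/n\le t\le C/n. \tag{7.12}
$$

The function $\tilde f$ is constant on cells, and $h^{2d}\le\int_\Delta\pi_2\int_\Delta\pi_2^{-1}$. Consequently

$$
t=\sum_\Delta\frac{h^{2d}\,v(\tilde f|_\Delta)}{n_\Delta}\le\frac1{(1-\varepsilon)n}\int\frac{v(\tilde f)}{\pi_2}=\frac{V(\tilde f)}{(1-\varepsilon)n}
$$

in both schemes. Outside $D$, Lemma 3.1(a) gives $v(\tilde f)\le v(f)/(1-\varepsilon)$. Therefore

$$
t\le\frac{(1-\varepsilon)^{-2}V(f)+C|D|}n . \tag{7.13}
$$

Define $Ug=(g(X_l))_{l>r}$ for $g\in\mathcal L_J$, and give such arrays the norm $\|z\|_a^2=\sum a_l|z_l|^2$. We need an inequality of Marcinkiewicz–Zygmund type.

Cut each cell into $n_\Delta$ parts of equal volume. Let $\sigma$ map these parts to the $n_\Delta$ predictors in the cell, one part to each. Then $\|Ug\|_a=\|g\circ\sigma\|$. Expand $g(\sigma(x))$ in its Taylor series at $x$, and use $\|\partial^\beta g\|\le(2\pi J)^{|\beta|}\|g\|$ for multi-indices $\beta$. This gives

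$$
\|g\circ\sigma-g\|\le\sum_{\beta\ne0}\frac{(2\pi Jh)^{|\beta|}}{\beta!}\|g\|=(e^{2\pi dJh}-1)\|g\| .
$$

Since $Jh\to0$, for large $n$ we have

$$
\|U^*U-\mathrm{Id}\|\le\varepsilon,\qquad\|U\|^2\le1+\varepsilon . \tag{7.14}
$$

*Step 3: contraction.* The adjoint is $U^*z=\sum_{|j|\le J}\varphi_j\sum_la_l\varphi_j(X_l)z_l$. So (3.1) reads

$$
\Psi(g)=(\mathrm{Id}-U^*U)g+U^*\Big(\psi_{\vartheta_l}(Y_l)-R_{\vartheta_l}\big(\Pi_{\vartheta_l}g(X_l)\big)\Big)_{l>r}.
$$

By (7.14) and Lemma 3.1(a), $\Psi$ is Lipschitz with constant $\varepsilon+\varepsilon(1+\varepsilon)\le3\varepsilon$. By Lemma 7.2, $\mathcal S\circ\Psi$ is Lipschitz with constant $6\varepsilon\le0.3$. Thus

$$
\|g_{i+1}-f_J\|\le6\varepsilon\|g_i-f_J\|+\|\mathcal S(\Psi(f_J))-f_J\| .
$$

Since $0.3^{\ln n}\le1/n$, it follows that

$$
\|g_{\lceil\ln n\rceil}-f_J\|\le\frac Cn+\frac{\|\mathcal S(\Psi(f_J))-f_J\|}{1-6\varepsilon}. \tag{7.15}
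$$

*Step 4: the noise.* Put $Y_l^\circ=Y_l$ if $X_l\notin D$. If $X_l\in D$, let $Y_l^\circ$ be an independent draw from $P_\theta$ with $\theta=\Pi_{\vartheta_l}f(X_l)$. These variables are used only in the proof. Define

$$
\xi_l=\psi_{\vartheta_l}(Y_l^\circ)-b_{\vartheta_l}(\Pi_{\vartheta_l}f(X_l)),\qquad\eta_l=\psi_{\vartheta_l}(Y_l)-b_{\vartheta_l}(f_J(X_l))-\xi_l .
$$

Given the first stage and all predictors, the $\xi_l$ are independent, centered and bounded by $C$. Also, $\operatorname{tr}\operatorname{Cov}\xi_l$ lies within a factor $1\pm\varepsilon$ of $v(\vartheta_l)$.

The difference $\eta_l-[b_{\vartheta_l}(f(X_l))-b_{\vartheta_l}(f_J(X_l))]$ vanishes if $X_l\notin D$, and is bounded by $C$ otherwise. Hence

$$
|\eta_l|\le2|f-f_J|(X_l)+C\,1_D(X_l).
$$

With $\zeta=U^*\xi$ we have $\Psi(f_J)=f_J+\zeta+U^*\eta$. Using Lemma 7.2, (7.14), the bounds $a_l\le C/n$ and $\pi_2\le C$, and (7.11), we obtain

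$$
E_f\big\{1_\Omega\|\mathcal S(\Psi(f_J))-\mathcal S(f_J+\zeta)\|^2\big\}\le CE_f\{1_\Omega\|\eta\|_a^2\}\le C(T+1/n). \tag{7.16}
$$

*Step 5: the blocks.* Condition on the first stage and all predictors, and denote the conditional expectation by $E'$. Each block is symmetric under $j\mapsto-j$. So (2.3) gives

$$
E'\|\zeta_B\|^2=|B|\sum_la_l^2\operatorname{tr}\operatorname{Cov}\xi_l\in\big[(1-\varepsilon)|B|t,\ (1+\varepsilon)|B|t\big].
$$

By (7.14), $\|U^*\xi\|\le Cn^{-1/2}(\sum|\xi_l|^2)^{1/2}$. Hence $\|\zeta_B\|$ and, if $f_B\neq0$, $|\langle f_B,\zeta_B\rangle|/\|f_B\|$ are convex $Cn^{-1/2}$-Lipschitz functions of $\xi$. The second is the absolute value of a centered linear form, so its second moment is at most $C/n$.

Apply (7.10) and (7.12). With conditional probability at least $1-Ce^{-c|B|}$,

$$
(1-2\varepsilon)|B|t\le\|\zeta_B\|^2\le(1+2\varepsilon)|B|t,\qquad|\langle f_B,\zeta_B\rangle|\le\varepsilon\|f_B\|\sqrt{\lambda_B}.
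$$

Since $\varepsilon\le1/20$, these inequalities imply (7.9) with $\lambda=\lambda_B$.

On the complementary event, the loss on the block is at most $2\|\zeta_B\|^2+2\lambda_B$. By (7.10), $E'\|\zeta_B\|^4\le C(|B|/n)^2$. By the Cauchy–Schwarz inequality, this event contributes at most $Cn^{-1}|B|e^{-c|B|}$.

Shell number $i$ contains at least $\varepsilon(1+\varepsilon)^i-1$ lattice points, and only the last block can be an incomplete shell. Hence $\sum_B|B|e^{-c|B|}\le C$. Lemma 7.2 now yields

$$
E'\|\mathcal S(f_J+\zeta)-f_J\|^2\le(1+C_0\sqrt\varepsilon)\sum_B\frac{\|f_B\|^2\lambda_B}{\|f_B\|^2+\lambda_B}+\frac Cn . \tag{7.17}
$$

*Step 6: monotone filters.* Let $w:[0,\infty)\to[0,1]$ be nonincreasing, and let $w_B$ be its value at the inner radius of the shell of $B$, with $w_{\{0\}}=w(0)$. The term of the sum in (7.17) corresponding to $B$ is at most $(1-w_B)^2\|f_B\|^2+w_B^2\lambda_B$. For $j\in B$,

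$$
w(|j|)\le w_B\le w\big(|j|/(1+\varepsilon)\big).
$$

The number of lattice points in a ball is asymptotic to its volume. Therefore

$$
\sum_jw^2\big(|j|/(1+\varepsilon)\big)\le(1+\varepsilon)^{d+1}\sum_jw^2(|j|)+C
$$

whenever $w^2$ is the indicator of an interval starting at $0$. By the layer-cake representation, it holds for all our $w$.

Now use (7.13) and $\sum_B|B|\le n$, and take the infimum over $w$. The sum in (7.17) is at most

$$
(1+6\varepsilon)(1-\varepsilon)^{-2}(1+\varepsilon)^{d+1}\mathcal O_n(f)+C(|D|+1/n). \tag{7.18}
$$

Finally, on $\Omega$ we have $\|\hat f_{n,\varepsilon}-f\|^2\le\|g_{\lceil\ln n\rceil}-f_J\|^2+T$. Combine (7.11) and (7.15)–(7.18), using $(x+y)^2\le(1+\varepsilon)x^2+(1+\varepsilon^{-1})y^2$. This gives (3.3). □

**Proof of Theorem 3.2.** For any fixed design density, $\varepsilon_n\le\pi\le1/\varepsilon_n$ when $n$ is large. So (3.3) holds for $\hat f_n$ with the factors $1+o(1)$ and $\ln\ln n$.

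Fix $Q',V'>0$ and let $N=N_n(Q',V')$. We claim that

$$
E_f\|\hat f_n-f\|^2\le(1+o(1))M_n^{\mathcal E}(Q',V') \tag{7.19}
$$

uniformly over all $f\in\mathcal F$ with

$$
V(f)\le V',\qquad\sum_{|j|>\sqrt N}(2\pi|j|)^{2\alpha}|\theta_j(f)|^2\le Q'. \tag{7.20}
$$

To see this, take $w(x)=1$ for $x\le\sqrt N$ and $w(x)=(1-(x/N)^\alpha)_+$ otherwise. The squared bias in $\mathcal O_n(f)$ is at most $Q'(2\pi N)^{-2\alpha}$. The variance term exceeds that of Pinsker's weights by at most $O(N^{d/2}/n)$. By (7.1), $\mathcal O_n(f)\le(1+o(1))M_n^{\mathcal E}(Q',V')$.

The remainder in (3.3) is $O\big((n^{-1}+J^{-2\alpha})\ln\ln n\big)$. Since $J^{-2\alpha}$ is $n^{-2\alpha/d}$ up to logarithmic factors, the remainder is $o(n^{-2\alpha/(2\alpha+d)})$ for every $\alpha>0$. This proves (7.19).

On $\mathcal E(f_0,\rho,\alpha,Q)$, condition (7.20) holds for any $Q'>Q$ and $V'>V(f_0)$, once $\rho$ is small and $n$ is large. This is because $V$ is continuous and the tail of the series $\|f_0\|_{\mathcal E}^2$ tends to zero. Together with Theorem 2.1, this proves (3.5).

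The set $\mathcal E(\alpha,Q)$ is compact in $L_2$. So any sequence $f_n$ in it has a subsequence converging to some $f_0$ in it, and $V(f_n)\to V(f_0)$ along this subsequence. Applying (7.19) with $Q'=Q$ and $V'\downarrow V(f_0)$ gives the first part of (3.4).

For the hyperrectangle take $w(x)=1\{x\le\ln n/(2\alpha)\}$. The variance term is $(1+o(1))M_n^H(V(f))$. Uniformly over bounded $\|f\|_H$, the squared bias is $O(\ln^{d-1}n/n)$ and the remainder in (3.3) is $O(\ln\ln n/n)$. Both are $o(\ln^dn/n)$. This gives the second part of (3.4) and, with Theorem 2.1, the localized assertion. □

**Proof of Theorem 4.1.** We begin with the upper bound for the ellipsoid. Let $f_n\in\mathcal E(\alpha,Q)$ be any sequence, and pass to a subsequence converging in $L_2$ to $f_0\in\mathcal E(\alpha,Q)$. For each fixed $L$,

$$
\sum_{|j|>L}(2\pi|j|)^{2\alpha}|\theta_j(f_n)|^2\le Q-\sum_{|j|\le L}\big(1+(2\pi|j|)^{2\alpha}\big)|\theta_j(f_0)|^2+o(1).
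$$

Hence $f_n$ eventually satisfies (7.20) for any $Q'>Q-\|f_0\|_{\mathcal E}^2$ and $V'>V(f_0)$. By (7.19), the maximal risk of $\hat f_n$ is at most the right-hand side of (4.1).

For the lower bound take $f_0\in\mathcal F$ with $\|f_0\|_{\mathcal E}^2<Q$. The constant $\theta^*$ is one such function, so the supremum in (4.1) is positive. Approximate $f_0$ by a trigonometric polynomial $f_1$ of the form (7.8), with $\|f_1\|_{\mathcal E}^2<Q$. Let $L_0$ exceed the lengths of all its frequencies. Then

$$
\|f_1+g\|_{\mathcal E}^2=\|f_1\|_{\mathcal E}^2+\|g\|_{\mathcal E}^2\qquad\text{for }g\in\mathcal T .
$$

Apply Lemma 7.1 with $Q-\|f_1\|_{\mathcal E}^2$ in place of $Q$. Let $f_1\to f_0$ and take the supremum over $f_0$. This proves (4.1).

For the hyperrectangle, the upper bound follows from (3.4). If $f_0\in H(\alpha,Q)$ and $|\theta^*|<Q$, then the function (7.8) has $\|f_1\|_H<Q$. Apply Lemma 7.1 with $Q-\|f_1\|_H$ in place of $Q$; its bound does not depend on this radius. Letting $\eta\to0$ and taking the supremum over $f_0$ gives (4.2). □
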